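\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{Berry-Esseen bounds of every order for empirical relative entropy, \\ uniformly in the number of categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the empirical relative entropy of $n$ independent observations drawn from a distribution $\mathbf p$ on $k$ categories. For every $r\geq 0$, we approximate its distribution by a signed mixture of chi-squared laws determined by its first $r$ moments. The Kolmogorov error is at most $C_r\,k^{-(r+1)/2}\sum_i\min(1,(np_i)^{-(r+1)})$, where $C_r$ depends only on $r$. This holds when $k\geq 2(r+3)^3$ and the expected counts are large enough on average, so $k$ may be fixed or proportional to $n$. No arithmetic or Cram\'er condition is imposed. For every $r$, the order of the bound is attained. In particular, the Bartlett-corrected statistic is within $C(n\min_i p_i)^{-2}$ of the chi-squared law for all $k\geq128$.
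\end{abstract}

\keywords{Bartlett correction, Berry-Esseen bounds, exponential sums, Kullback-Leibler divergence, Pad\'e approximation}

\section{Introduction}

The relative entropy between an empirical distribution and a reference distribution is, up to scaling, the likelihood-ratio statistic for goodness of fit. Tests based on it are usually calibrated with a chi-squared limit. Their reliability depends on the error of this approximation, as a function of the sample size $n$, the number $k$ of categories, and the probabilities of these categories.

Garcin and Perot~\cite[Theorem 1]{GP} recently enclosed the distribution function of this statistic between two chi-squared distribution functions with modified arguments, up to an explicit additive error. For equiprobable categories, this error has order $k^{7/4}n^{-1/2}$. Faster rates are known for fixed $k$, but those we know in the literature remain slower than $1/n$. The difficulty is that the statistic is discrete, so the usual theory of asymptotic expansions does not apply.

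We prove that this discreteness does not limit the order of approximation once there are enough categories. Using $r$ moments, we obtain an error of order $n^{-(r+1)}$, with an explicit dependence on $k$ and on the probabilities. For equiprobable categories, the bound is $C_rk^{(r+3)/2}n^{-(r+1)}$, and it remains valid when $k$ is a small multiple of $n$. We also prove matching lower bounds.

Section~\ref{sec:stat} defines the statistic and its approximations. Section~\ref{sec:main} reviews earlier work, states and proves the main theorem, and discusses its optimality. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the lemmas and the proofs of the complementary results.

\section{The statistic and its approximating distributions}\label{sec:stat}

Let $X_1,\dots,X_n$ be iid, with $\proba(X_j\in\Omega_i)=p_i$ for a partition $\Omega_1,\dots,\Omega_k$ and $\mathbf p\in(0,1)^k$. Let $N_i$ count the observations in $\Omega_i$, and let $\widehat{\mathbf p}_n=(N_i/n)_{i}$. We write $\lambda_i=np_i$, $\mu=\min_ip_i$, $\nu=(k-1)/2$, and $h_\ell(m)=m\log(m/\ell)-m+\ell$. The statistic of interest is $2W$, where
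$$W=nD_{\text{KL}}(\widehat{\mathbf p}_n\Vert\mathbf p)=\sum_{i=1}^kh_{\lambda_i}(N_i).$$
Our bounds involve the sums
$$\Lambda_j=\sum_{i=1}^k\min(1,\lambda_i^{-j}),\qquad j\geq1.$$

The function $\log\E e^{sW}+\nu\log(1-s)$ would vanish if $2W$ were exactly $\chi^2_{k-1}$. We expand it near $s=0$ in powers of $s/(1-s)$:
\begin{equation}\label{eq:defb}
\log\E e^{sW}+\nu\log(1-s)=\sum_{j\geq1}b_j\Big(\frac{s}{1-s}\Big)^j.
\end{equation}
In terms of the cumulants $\kappa_m$ of $W$,
$$b_j=\sum_{m=1}^j(-1)^{j-m}\binom{j-1}{m-1}\Big(\frac{\kappa_m}{m!}-\frac{\nu}{m}\Big).$$
For example, $b_1=\E W-\nu$. Computing $b_j$ only requires joint laws of at most $j$ counts. The approximation of order $r$ is
$$F_r(x)=\sum_{m\geq0}q_mF_{\chi^2_{k-1+2m}}(x),\qquad\text{where}\quad\sum_{m\geq0}q_m\zeta^m=\exp\Big(\sum_{j=1}^rb_j(\zeta-1)^j\Big).$$
The weights $q_m$ are real, sum to 1, and decay faster than any geometric sequence. We have $F_0=F_{\chi^2_{k-1}}$. If $b_1\geq0$, then $F_1$ is the noncentral chi-squared distribution function with $k-1$ degrees of freedom and mean $2\E W$. Series of this form were introduced by Box~\cite{Box} for continuous models.

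\section{Pre-asymptotic distribution of empirical relative entropy}\label{sec:main}

\subsection{Bounds of every order}

The theorem of Garcin and Perot~\cite{GP} places $\proba(2W\leq x)$ between $F_{\chi^2_{k-1}}(\kappa^{\text{down}}(x))-\mathcal E_{n,k}$ and $F_{\chi^2_{k-1}}(\kappa^{\text{up}}(x))+\mathcal E_{n,k}$. The two arguments are $x\mp x^{3/2}(n\mu)^{-1/2}+O(1/n)$, and
$$\mathcal E_{n,k}=\big(42(k-1)^{1/4}+16\big)\sum_{i=1}^k(1-p_i)^{3/2}\lambda_i^{-1/2}.$$

For fixed $k$ and $\mathbf p$, the expansion of Siotani and Fujikoshi~\cite{SF} contains a discontinuous lattice term. By estimating it, Ulyanov and Zubov~\cite{UZ} obtained the Kolmogorov rate $n^{-1+1/k}$. Assylbekov~\cite{Assylbekov} improved this to $n^{-1+5/(6k-4)}$ for $k\geq9$. The rate $1/n$ is known for Pearson's statistic when $k\geq6$~\cite{GU}; see~\cite{FLS} for the tails of quadratic forms. For relative entropy, it is known for smooth test functions~\cite{Gaunt} and, up to logarithms, for a randomized statistic~\cite{PU}. Frydenberg and Jensen~\cite{FJ} questioned whether the Bartlett correction improves the order of approximation for discrete data. When $k\to\infty$, normal approximations are available~\cite{Holst,Morris,QR}, and Edgeworth expansions for occupancy statistics are studied in~\cite{MJM}. The usual Cram\'er condition fails here, since the contribution of each category is discrete.

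The following theorem covers both fixed and growing $k$.

\begin{thm}\label{thm:main}
For every integer $r\geq0$, there are constants $c_r,C_r>0$, depending only on $r$, with the following property. If $k\geq k_r=2(r+3)^3$ and $\Lambda_1\leq c_rk$, then
\begin{equation}\label{eq:main}
\boxed{\sup_{x\in\mathbb R}\big|\proba\big(2nD_{\text{\rm KL}}(\widehat{\mathbf p}_n\Vert\mathbf p)\leq x\big)-F_r(x)\big|\leq C_r\,\delta_r,\qquad\delta_r=\frac{\Lambda_{r+1}}{k^{(r+1)/2}}.}
\end{equation}
\end{thm}

The assumption on $\Lambda_1$ holds if $n\mu\geq1/c_r$. It also allows a small proportion of arbitrarily small expected counts. Since $\Lambda_{r+1}\leq\Lambda_1^{r+1}$ and $\mathcal E_{n,k}\geq k^{1/4}\Lambda_1^{1/2}$, we always have
$$\delta_r\leq\big(\mathcal E_{n,k}^2/k\big)^{r+1}.$$
For equiprobable categories, the orders compare as follows.

\begin{center}
\begin{tabular}{l|ccccc}
 & \cite{GP} & $r=0$ & $r=1$ & $r=2$ & general $r$\\ \hline
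Error bound & $k^{7/4}/n^{1/2}$ & $k^{3/2}/n$ & $k^2/n^2$ & $k^{5/2}/n^3$ & $k^{(r+3)/2}/n^{r+1}$
\end{tabular}
\end{center}

In particular, the error is then $O(n^{-(r-1)/2})$ uniformly over $k_r\leq k\leq c_rn$.

Some lower bound on $k$ is necessary. For fixed $\mathbf p$, the statistic has an atom of order at least $n^{-(k-1)/2}$, so no continuous approximation has error $O(n^{-(r+1)})$ unless $k\geq2r+3$. Unlike~\cite{GP}, we do not give numerical constants, and we claim nothing for $k<54$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof uses Lemmas~\ref{lem:expansion} to~\ref{lem:pade} of Appendix~\ref{app:lemmas}, which concern a single category. As in~\cite{Holst,Morris}, we represent the counts as conditioned Poisson variables. A saddle-point argument treats low frequencies, and exponential sums treat frequencies that are polynomial in the expected counts. When $k$ is very large, still higher frequencies matter. For these we prove a weak Cram\'er condition, in the spirit of~\cite{AP}, from the arithmetic of the numbers $m\log m$.

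The constants implied by $O$, $\ll$ and $\asymp$ depend only on $r$. The letters $c$ and $C$ denote such constants. We choose $c_r$ last. Put
$$M=k^2/\Lambda_1,\qquad t_0=M^{1/20}k^{-1/2}.$$
Since $M/k\geq1/c_r$, we may assume that $M/k$ exceeds any given constant. Order the categories so that $\lambda_1\geq\dots\geq\lambda_k$. At least half of them satisfy $\min(1,1/\lambda_i)\leq2\Lambda_1/k<1$. Together with H\"older's inequality, this gives
\begin{equation}\label{eq:basic}
\lambda_i\geq\frac M{2k}\ \text{ for } i\leq \frac k2,\qquad k\leq M\leq4n,\qquad\Lambda_j\geq k\Big(\frac kM\Big)^j,\qquad\delta_r\geq M^{-r-1}.
\end{equation}

For real $t$, put $z=1-\ii t$ and $w=1/z-1$. Then $|w|\leq\min(1,|t|)$ and $-\re w=|w|^2\leq\log(1+t^2)$. The Fourier transforms of the law of $W$ and of its approximation are
$$\varphi(t)=\E e^{\ii tW},\qquad\varphi_r(t)=z^{-\nu}\exp\Big(\sum_{j=1}^rb_jw^j\Big).$$
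If $Y$ is binomial or Poisson with mean $\ell$, Chernoff's bound gives $\proba(h_\ell(Y)>y)\leq2e^{-y}$. Hence each moment of $h_\ell(Y)$ is bounded uniformly, and $\E W^j\ll k^j$ for bounded $j$.

Let $a(m)=m^me^{-m}/m!$, so that a Poisson variable of mean $\ell$ takes the value $m$ with probability $a(m)e^{-h_\ell(m)}$. Conditioning independent Poisson counts on their sum gives
\begin{equation}\label{eq:poisson}
\varphi(t)=\frac1{2\pi a(n)}\int_{-\pi}^{\pi}\prod_{i=1}^kS_{\lambda_i}(z,\theta)\,d\theta,\qquad S_\ell(z,\theta)=\sum_{m\geq0}a(m)e^{-zh_\ell(m)+\ii\theta(m-\ell)}.
\end{equation}

\begin{pro}\label{pro:low}
Under the assumptions of Theorem~\ref{thm:main}, we have $|b_j|\ll\Lambda_j$ for $1\leq j\leq r+1$. Moreover, for $|t|\leq t_0$,
$$\varphi(t)=\varphi_r(t)e^{Z(t)}+O(M^{-r-2}),\qquad Z(t)=b_{r+1}w^{r+1}+O(\Lambda_{r+2}|w|^{r+2}).$$
\end{pro}

\begin{proof}
Let $A=2(r+2)^2$, $J=20(A+2)$, $v=\ii\theta/z$, and $\theta_0=(M/4)^{3/20}n^{-1/2}\leq n^{-7/20}$. Note that $|z|\leq2M^{1/20}$.

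\emph{Step 1: large $\theta$.} Suppose $\theta_0\leq|\theta|\leq\pi$ and put $X=\sqrt n|\theta|$. Then $|z|\ll X^{1/3}$ and $kt^2\ll X^{2/3}$. If $\sqrt{\lambda_i}|\theta|\geq X^{2/5}$ for some $i$, Lemma~\ref{lem:theta}(b) bounds the product in~\eqref{eq:poisson} by a constant times any fixed negative power of $X$. Otherwise,
$$\sum_i\min(1,\lambda_i\theta^2)\geq X^{-4/5}n\theta^2=X^{6/5},$$
and Lemma~\ref{lem:theta}(a) bounds the product by $\exp(-cX^{6/5})$. Since $a(n)\asymp n^{-1/2}$, this range contributes $O(M^{-A})$ to $\varphi(t)$.

\emph{Step 2: small $\theta$.} Suppose $|\theta|\leq\theta_0$. If $\lambda_i\geq\sqrt M$, Lemma~\ref{lem:expansion}(a) applies with error $O(M^{-J/20})$. If some $\lambda_i<\sqrt M$, then $k^2=M\Lambda_1\geq\sqrt M$. Hence $|t|\leq M^{-3/40}$ and $|\theta|\sqrt{1+\lambda_i}\ll M^{-1/10}$, so Lemma~\ref{lem:expansion}(b) gives the same error for that category. As $|S_{\lambda_i}|\leq1$ and $k\leq M$, we can multiply these estimates:
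\begin{equation}\label{eq:model}
\varphi(t)=\frac{z^{-k/2}}{2\pi a(n)}\int_{-\theta_0}^{\theta_0}\exp\big(zn(e^v-1-v)+Q(w,v)\big)\,d\theta+O(M^{-A}).
\end{equation}
Here $Q(w,v)=\sum_{j=1}^Jw^jQ_j(v)$ and $Q_j(v)=\sum_i\sum_{l=0}^Jg_{jl}(\lambda_i)v^l$. Writing $\|\cdot\|$ for the supremum over $|v|\leq1$, we have $\|Q_j\|\ll\Lambda_j$.

\emph{Step 3: the saddle-point exponent.} We use the holomorphic Morse lemma. If $f$ is holomorphic and $\|f\|$ is small, then $\Phi(v)=e^v-1-v+f(v)$ has a unique critical point $v_*$ near 0, and $\Phi(v_*)=f(0)+O(\|f\|^2)$. The equation $\Phi(v)=\Phi(v_*)+u^2/2$ defines a coordinate $u=v+O(|v|^2+\|f\|)$ on a fixed disc. Its inverse $v=V(u)$ has bounded derivatives of each order, with $V'(0)=1+O(\|f\|)$. All these objects depend holomorphically on $f$.

Let $R$ be a polynomial of degree at most $J$, and let $\varepsilon\in\mathbb C$ be such that $|\varepsilon|(1+\|R\|)$ is small. Taking $f=\varepsilon R$, define
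$$\mathcal B(\varepsilon,R)=\frac{\Phi(v_*)}{\varepsilon}+\log\sum_{m=0}^J\frac{(-\varepsilon/2)^m}{m!}V^{(2m+1)}(0)-\log\big(\sqrt{2\pi n}\,a(n)\big).$$
This is holomorphic in $(\varepsilon,R)$, including at $\varepsilon=0$, and
\begin{equation}\label{eq:Bsize}
\mathcal B(\varepsilon,R)=R(0)+O\big(|\varepsilon|(1+\|R\|)^2+1/n\big).
\end{equation}
Let $B(w)=\mathcal B\big((1+w)/n,Q(w,\cdot)\big)$, with Taylor coefficients $\tilde b_0,\tilde b_1,\dots$ at 0.

To bound these coefficients, we let $w$ vary in a large complex disc. Fix $1\leq j\leq r+2$ and $|\xi|\leq1$. Define $B^\xi$ like $B$, with $Q$ replaced by
$$Q^\xi(w,v)=\sum_{l\leq j}w^lQ_l(v)+w^j\sum_{l>j}\xi^{l-j}Q_l(v).$$
Then $B^\xi(\xi)=B(\xi)$. The Taylor coefficients of $B^\xi$ and $B$ agree up to order $j-1$, and up to order $j$ if $\xi=0$.

Put $\sigma_j=(k/\Lambda_j)^{1/j}$ and $\omega_j=k\sigma_j/n$. H\"older's inequality gives $\Lambda_l\sigma_j^l\leq k$ for $l\leq j$. In particular, $\sigma_j\leq M/k$ and $\omega_j\leq4$. We also have $\Lambda_l\leq\Lambda_j$ for $l>j$, and $\sigma_j\geq c_r^{-1/j}$. Let $\alpha_0$ be a small constant and let $2/\sigma_j\leq\alpha\leq\alpha_0$. On the disc $|w|\leq\alpha\sigma_j$, we get $\|Q^\xi(w,\cdot)\|\ll\alpha k$ and $|1+w|/n\leq2\alpha\omega_j/k$. Thus $B^\xi$ is holomorphic on this disc and, by~\eqref{eq:Bsize},
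$$B^\xi(w)=Q^\xi(w,0)+O\big(\omega_j(\alpha^3k+1/k)\big)=O(k).$$
Cauchy's estimate with $\xi=0$ gives
\begin{equation}\label{eq:coeff}
|\tilde b_j-Q_j(0)|\ll\omega_j\,\alpha^{-j}(\alpha^3+k^{-2})\Lambda_j.
\end{equation}
Taking $\alpha=\alpha_0$ shows that $|\tilde b_j|\ll\Lambda_j$. Now take $j=r+2$ and $\alpha=\alpha_0$, and apply Cauchy's bound for the Taylor remainder of $B^\xi$ at the point $\xi$. This yields
\begin{equation}\label{eq:taylor}
B(w)=\sum_{j=0}^{r+1}\tilde b_jw^j+O(\Lambda_{r+2}|w|^{r+2}),\qquad|w|\leq1.
\end{equation}

\emph{Step 4: evaluation of the integral.} Return to real $t$ and take $f=Q(w,\cdot)/(zn)$, so that $|z|\,\|f\|\ll kt_0/n$. The substitution $\ii\theta/z=V(\ii y/z)$ turns the integral in~\eqref{eq:model} into
$$e^{zn\Phi(v_*)}\int e^{-ny^2/(2z)}V'(\ii y/z)\,dy.$$
The new path has endpoints
$$\pm\theta_0+O\big(\theta_0^2/|z|+kt_0/n\big)=\pm\theta_0\big(1+O(M^{-1/20}/|z|)\big).$$
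Replace it by $[-\theta_0,\theta_0]$ and two short segments. Since $\re(1/z)=|z|^{-2}$, we have $\re(ny^2/z)\gg M^{1/5}$ on these segments and for real $|y|\geq\theta_0$. We may therefore discard the segments, expand $V'$ to degree $2J$, and integrate over $\mathbb R$. The integral in $y$ equals
$$\sqrt{\frac{2\pi z}n}\Big(\sum_{m=0}^J\frac{(-1)^m}{m!\,(2zn)^m}V^{(2m+1)}(0)+O(M^{-A})\Big),$$
where the sum is close to 1. Using $|\varphi|\leq1$, we conclude that
\begin{equation}\label{eq:phiB}
\varphi(t)=z^{-\nu}e^{B(w)}+O(M^{-A}),\qquad|t|\leq t_0.
\end{equation}

\emph{Step 5: identification of the coefficients.} For $|t|\leq c/k$, the moment bounds and~\eqref{eq:defb} give
$$\log(z^\nu\varphi(t))=\sum_{j=1}^{r+1}b_jw^j+O\big((k|t|)^{r+2}\big).$$
In this range $B(w)$ is small, so the left side equals $B(w)+O(M^{-A})$. Set $b_0=0$ and $\tau=M^{-2(r+2)}$. By~\eqref{eq:taylor}, the polynomial $\sum_{j=0}^{r+1}(\tilde b_j-b_j)w^j$ is $O((k\tau)^{r+2})$ at the values of $w$ corresponding to $t=0,\tau,\dots,(r+1)\tau$. Lagrange interpolation gives
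\begin{equation}\label{eq:ident}
|\tilde b_j-b_j|\ll k^{r+2}\tau\leq M^{-r-2},\qquad0\leq j\leq r+1.
\end{equation}
With~\eqref{eq:basic}, this proves $|b_j|\ll\Lambda_j$. Finally, insert~\eqref{eq:taylor} and~\eqref{eq:ident} in~\eqref{eq:phiB}. The main term of~\eqref{eq:phiB} is bounded, so the factor $\exp(O(M^{-r-2}))$ produces an additive error $O(M^{-r-2})$.
\end{proof}

\begin{pro}\label{pro:high}
Under the assumptions of Theorem~\ref{thm:main}, we have $|\varphi(t)|\ll M^{-r-1}/\log M$ for $t_0\leq|t|\leq M^{r+1}$.
\end{pro}

\begin{proof}
Put $\rho_\ell(t)=\sup_{\theta\in\mathbb R}|S_\ell(1-\ii t,\theta)|$ and $f_i(m)=a(m)e^{-zh_{\lambda_i}(m)}$. Then $\varphi(t)=(f_1*\dots*f_k)(n)/a(n)$.

The variance of $N_1$ is at most $n-\lambda_1\leq k\lambda_2$. By Bernstein's inequality, restricting $f_1$ to $|m-\lambda_1|\leq L=C\sqrt{k\lambda_2}\log M$ changes $\varphi$ by $O(M^{-r-2})$. The restricted sequence has $\ell^2$ norm $O(\sqrt{L/\lambda_1})$. Also, $\|f_2\|_2\ll\lambda_2^{-1/4}$ and $1/a(n)\ll\sqrt{k\lambda_1}$. The Cauchy-Schwarz inequality and Parseval's identity give
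\begin{equation}\label{eq:product}
|\varphi(t)|\ll k\log M\prod_{i\geq3}\rho_{\lambda_i}(t)+M^{-r-2}.
\end{equation}

Let $K$ be the integer given by Lemma~\ref{lem:pade} for $\eta=1/(8(r+1))$. Let $k^*$ be a large constant, and suppose first that $k>k^*$. We claim that $\rho_{\lambda_i}(t)^k\leq M^{-3(r+4)}$ for $3\leq i\leq k/2$. These $\lambda_i$ are large by~\eqref{eq:basic}. There are three cases.
\begin{itemize}
\item If $|t|\leq\sqrt{\lambda_i}$, Lemma~\ref{lem:corput}(a) gives $\rho_{\lambda_i}^k\leq(1+t_0^2)^{-ck}\leq(1+M^{1/10}/k^*)^{-ck^*}$.
\item If $|t|>\sqrt{\lambda_i}$ and $\lambda_i\geq M^{1/(8K)}$, Lemma~\ref{lem:corput}(b) with $D=8K(r+1)$ gives $\rho_{\lambda_i}^k\leq M^{-ck^*}$.
\item If $|t|>\sqrt{\lambda_i}$ and $\lambda_i<M^{1/(8K)}$, then $k\geq\sqrt M$ by~\eqref{eq:basic}. Lemma~\ref{lem:pade} gives $\rho_{\lambda_i}\leq1-M^{-1/4}$, so $\rho_{\lambda_i}^k\leq\exp(-M^{1/4})$.
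\end{itemize}
Here $c$ does not depend on $k^*$, so the claim holds once $k^*$, and then $M$, is large enough. There are at least $k/3$ such indices, and~\eqref{eq:product} gives $|\varphi(t)|\ll M^{-r-2}$.

Suppose now that $k_r\leq k\leq k^*$. Taking $c_r<1/k^*$, we have $\Lambda_1<1$, hence $\lambda_i\geq1/\Lambda_1\gg M$ for every $i$. Lemma~\ref{lem:corput}, with $D=r+1$, gives
$$\rho_{\lambda_i}(t)\ll M^{-1/40}+M^{-1/(2(r+4)^2)}.$$
Since $k_r-2>(r+1)\max(40,2(r+4)^2)$, the result follows from~\eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $\re w=-|w|^2$, the real parts of $\sum_{j\leq r}b_jw^j$ and of $Z(t)$ are $O(\Lambda_1|w|^2)$. For small $c_r$, this gives $|\varphi_r(t)|\leq(1+t^2)^{-k/5}$ for all $t$. With $|e^Z-1|\leq|Z|e^{|\re Z|}$, it also gives
\begin{equation}\label{eq:diff}
|\varphi(t)-\varphi_r(t)|\ll\Lambda_{r+1}|t|^{r+1}(1+t^2)^{-k/5}+M^{-r-2},\qquad|t|\leq t_0.
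\end{equation}
In particular, $F_r$ has a uniformly bounded derivative. It also has bounded variation, and limits 0 and 1. Esseen's smoothing inequality~\cite[Chapter V]{Petrov} bounds the left side of~\eqref{eq:main} by a constant times
$$M^{-r-1}+\int_0^{M^{r+1}}|\varphi(t)-\varphi_r(t)|\,\frac{dt}t.$$
We use $(1+t^2)^{k/5}\geq(1+kt^2/k_r)^{k_r/5}$ and split the integral into three parts.

On $[0,M^{-r-2}]$, the bound $|\varphi-\varphi_r|\ll kt$ gives a contribution $O(M^{-r-1})$. On $[M^{-r-2},t_0]$, inequality~\eqref{eq:diff} gives $O(\delta_r+M^{-r-2}\log M)$. Beyond $t_0$, the function $\varphi$ contributes $O(M^{-r-1})$ by Proposition~\ref{pro:high}, and $\varphi_r$ contributes $O(M^{-k_r/50})$. Since $k_r/50\geq r+1$ and $M^{-r-1}\leq\delta_r$, the theorem follows.
\end{proof}

\subsection{Optimality and Bartlett correction}

The bound of Theorem~\ref{thm:main} is attained at every order.

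\begin{thm}\label{thm:lower}
For every $r\geq0$, there is a constant $K_r$ with the following property. Suppose that $k\geq k_r$, $n\mu\geq K_r$, and that one of these conditions holds:
\begin{enumerate}
\item[(a)] $k^{-1}\sum_i(kp_i)^{-(r+1)}\geq K_r$;
\item[(b)] $r\leq1$ and $k\geq K_r$.
\end{enumerate}
Then $\sup_x|\proba(2W\leq x)-F_r(x)|\geq\min(1,\delta_r)/K_r$.
\end{thm}

The average in (a) is at least 1, with equality for the uniform distribution. So (a) asks that $\mathbf p$ be sufficiently non-uniform, whereas (b) covers every $\mathbf p$.

At order $r=1$, a single central chi-squared distribution is enough. Bartlett's rescaling by the mean~\cite{Bartlett} gives a statement of the same form as~\cite[Theorem 1]{GP}, with equal upper and lower arguments and a dimension-free error.

\begin{pro}\label{pro:bartlett}
There is an absolute constant $C$ such that, for all $k\geq128$, $n\geq1$ and $\mathbf p$,
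$$\boxed{\sup_x\Big|\proba(2W\leq x)-F_{\chi^2_{k-1}}\Big(\frac{(k-1)x}{2\E W}\Big)\Big|\leq\frac{C\Lambda_2}k\leq\frac C{(n\mu)^2}.}$$
If $k\geq C$ and $n\mu\geq C$, the left side is at least $\Lambda_2/(Ck)$.
\end{pro}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

Empirical relative entropy admits chi-squared expansions of every order in Kolmogorov distance, provided that there are enough categories. A single error bound, of optimal order, covers the range from fixed $k$ to $k$ proportional to $n$. The number of categories needed at order $r$ remains open: it is at least $2r+3$ and at most $2(r+3)^3$. The cubic growth comes from the exponential sum estimate of Lemma~\ref{lem:corput}(b). Numerical values of $c_r$ and $C_r$ would also be needed to certify the level of a test for a given sample.

\appendix

\section{Four lemmas used in the proof of Theorem~\ref{thm:main}}\label{app:lemmas}

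Throughout this appendix, $Y$ is a Poisson variable of mean $\ell$, $w=1/z-1$, and $v=\ii\theta/z$. In the statements, $t$ and $\theta$ are real and $z=1-\ii t$. Constants depend only on the parameter $J$, $D$ or $\eta$ of the statement concerned.

\subsection{Low frequencies}

\begin{lem}\label{lem:expansion}
There are numbers $g_{jl}(\ell)$, for $j\geq1$, $l\geq0$ and $\ell>0$, with the following properties for every $J\geq1$. If $j,l\leq J$, then $|g_{jl}(\ell)|\ll\min(1,\ell^{-j})$. The difference
$$S_\ell(z,\theta)-z^{-1/2}\exp\Big(z\ell(e^v-1-v)+\sum_{j=1}^J\sum_{l=0}^Jg_{jl}(\ell)w^jv^l\Big)$$
is
\begin{enumerate}
\item[(a)] $O(\ell^{-J/10})$ if $|z|\leq\ell^{3/20}$ and $|\theta|\leq\ell^{-7/20}$;
\item[(b)] $O(\xi^J)$ if $\xi=|t|+|\theta|\sqrt{1+\ell}\leq c$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $S=S_\ell(z,\theta)$, $S^0=z^{-1/2}e^{z\ell(e^v-1-v)}$ and $\vartheta=\theta\sqrt\ell$. First let $\ell$ be large, and consider the complex domain
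$$\mathcal D=\{\re z\geq1/2,\ |z|\leq\ell^{3/20},\ |\vartheta|\leq\ell^{3/20},\ |\im\vartheta|\leq2\}.$$
Put $m=\ell+u\sqrt\ell$. The terms of $S$ with $|u|>\log\ell$ contribute less than any power of $1/\ell$. In the other terms, we factor out $(2\pi\ell)^{-1/2}e^{-zu^2/2+\ii\vartheta u}$ and expand in powers of $\ell^{-1/2}$. The resulting monomials are products of three kinds of factors:
\begin{itemize}
\item $zu^{d+2}\ell^{-d/2}$ with $d\geq1$, from $h_\ell(m)$;
\item $u^d\ell^{-d/2}$, from $(2\pi m)^{-1/2}$;
\item $u^d\ell^{-d/2-d'}$ with $d'\geq1$, from the Stirling series of $\sqrt{2\pi m}\,a(m)$.
\end{itemize}
Each order gains a factor $O(\ell^{-1/3})$. By Poisson summation, the sum over $m\in\mathbb Z$ of each Gaussian term equals its integral up to less than any power of $1/\ell$. Indeed, the nonzero frequencies shift $\vartheta$ by multiples of $2\pi\sqrt\ell$, and $|z|\leq\ell^{3/20}$. Hence, uniformly on $\mathcal D$,
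\begin{equation}\label{eq:laplace}
S=z^{-1/2}e^{-\vartheta^2/(2z)}\sum_{j=0}^{2J}\ell^{-j/2}U_j(1/z,\vartheta)+O(\ell^{-J/2}),
\end{equation}
with universal polynomials $U_j$ and $U_0=1$. The prefactor is bounded on $\mathcal D$, as its Gaussian integral representation shows.

In every monomial $z^au^b\ell^{-j/2}$ above, $b-2a$ lies between 0 and $j$ and has the parity of $j$. It equals $j$ exactly when no factor of the third kind occurs. At $\vartheta=0$, Gaussian integration replaces $z^au^b$ by a multiple of $z^{a-b/2}$, which vanishes for odd $b$. Taking logarithms, we obtain for fixed $z$ an asymptotic expansion
$$\log\big(\sqrt z\,S_\ell(z,0)\big)\sim\sum_{j\geq1}\ell^{-j}P_j(w),\qquad\deg P_j\leq j.$$
We have $P_j(0)=0$ because $S_\ell(1,0)=1$.

We claim that, uniformly on $\mathcal D$,
\begin{equation}\label{eq:tilt}
S=S^0\exp\Big(\sum_{j=1}^J(\ell e^v)^{-j}P_j(w)\Big)+O(\ell^{-J/10}).
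\end{equation}
For fixed real $z$ and fixed imaginary $\vartheta$, the number $v$ is real. In that case,~\eqref{eq:tilt} holds with error $O(\ell^{-J-1})$, by the identity
$$-h_\ell(m)+v(m-\ell)=-h_{\ell e^v}(m)+\ell(e^v-1-v).$$
In general, divide the main term of~\eqref{eq:tilt} by $z^{-1/2}e^{-\vartheta^2/(2z)}$, and replace $\ell^{-1/2}$ by a variable $y$, so that $v=\ii\vartheta y/z$. The result is entire in $y$ and bounded for $|y|\leq\ell^{-9/20}$. Its Taylor coefficients are polynomials in $(1/z,\vartheta)$. Up to order $2J$, they agree with the $U_j$ for $z\in[1,2]$ and $\vartheta\in\ii[-1,1]$, hence identically. Cauchy's bound for the remainder at $y=\ell^{-1/2}$, together with~\eqref{eq:laplace}, proves~\eqref{eq:tilt}.

The bidisc $|w|\leq1/2$, $|v|\leq\ell^{-1/2}$ corresponds to a subset of $\mathcal D$ on which $|S^0|\asymp1$. So $\log(S/S^0)$ is holomorphic and bounded there. Define $g_{jl}(\ell)$ as its coefficient of $w^jv^l$. There are no terms with $j=0$, since $S=S^0$ at $z=1$. Apply~\eqref{eq:tilt} at an arbitrarily high order and use Cauchy's estimates. This shows that $g_{jl}(\ell)$ has the asymptotic expansion given by the coefficient of $w^jv^l$ in $\sum_d(\ell e^v)^{-d}P_d(w)$. As $\deg P_d\leq d$, we get $|g_{jl}(\ell)|\ll\ell^{-j}$ and
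\begin{equation}\label{eq:gamma}
g_{j0}(\ell)=\gamma_j\ell^{-j}+O(\ell^{-j-1}),
\end{equation}
where $\gamma_j$ is the coefficient of $w^j$ in $P_j$. For $|w|,|v|\leq1$, the double sum in the statement differs from the sum in~\eqref{eq:tilt} by $O(\ell^{-J}+|v|^J)$. This proves (a), which is trivial for bounded $\ell$.

For bounded $\ell>0$, the ratio $S/S^0$ is holomorphic and uniformly bounded for $|w|,|v|\leq1/2$, and equals 1 at $w=0$. Its logarithm is therefore bounded on a smaller fixed bidisc, and we define the $g_{jl}(\ell)$ as before. They are bounded. For all $\ell$, we have now bounded $\log(S/S^0)$ on $|w|\leq c$, $|v|\leq c/\sqrt{1+\ell}$. Taylor's formula gives (b).
\end{proof}

\begin{lem}\label{lem:theta}
Let $0<|\theta|\leq\pi$.
\begin{enumerate}
\item[(a)] For all $\ell>0$, we have $|S_\ell(z,\theta)|\leq\exp\big(Ct^2-c\min(1,\ell\theta^2)\big)$.
\item[(b)] For $\ell\geq1$ and every integer $J\geq1$, we have $|S_\ell(z,\theta)|\ll\big(|z|/(\sqrt\ell\,|\theta|)\big)^J$.
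\end{enumerate}
\end{lem}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. Put $\alpha=\theta(Y-Y')$ and $\beta=t(h_\ell(Y)-h_\ell(Y'))$. Then
$$1-|S_\ell|^2=\tfrac12\E|e^{\ii(\alpha+\beta)}-1|^2\geq\tfrac14\E|e^{\ii\alpha}-1|^2-\tfrac12\E\beta^2\geq\tfrac12\big(1-e^{-2\ell(1-\cos\theta)}\big)-Ct^2.$$
This gives (a).

For (b), let $f(m)=a(m)e^{-zh_\ell(m)}$, extended by zero to $m<0$. Summation by parts gives $|1-e^{\ii\theta}|^J|S_\ell|\leq\sum_m|\Delta^Jf(m)|$. The terms with $m<\ell/2$ contribute $O(e^{-c\ell})$. The others contribute at most $\int_{\ell/2}^\infty|f^{(J)}|$, where $a$ is extended by the gamma function. On this half-line, $|h_\ell'|\ll\sqrt{h_\ell/\ell}$, $|h_\ell^{(j)}|\ll\ell^{-j/2}$ for $j\geq2$, and $|a^{(j)}|\ll\ell^{-1/2-j}$. Hence $|f^{(J)}|\ll(|z|/\sqrt\ell)^J\ell^{-1/2}e^{-h_\ell/2}$, and integration proves (b).
\end{proof}

\subsection{High frequencies}

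Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. For given $t$ and $\theta$, rotating $S_\ell$ onto the positive axis gives a phase of the form $\Psi(m)=\frac t{2\pi}m\log m+\text{(affine function of }m)$ such that
\begin{equation}\label{eq:cos}
1-|S_\ell(z,\theta)|=\E\big[1-\cos2\pi\Psi(Y)\big]\geq8\,\E\langle\Psi(Y)\rangle^2.
\end{equation}

We use two published estimates. Suppose that $f$ is real and $C^q$ on an interval of length $N\geq1$, with $|f^{(q)}|\asymp\lambda$. Let $\Sigma$ be the sum of $e^{2\pi\ii f(m)}$ over the integers of this interval. For $q=2$, van der Corput's test~\cite[Theorem 2.2]{GK} gives $|\Sigma|\ll N\lambda^{1/2}+\lambda^{-1/2}$. For $q\geq3$ and $\epsilon>0$, Heath-Brown~\cite[Theorem 1]{HB} proved
\begin{equation}\label{eq:HB}
|\Sigma|\ll_{q,\epsilon}N^{1+\epsilon}\Big(\lambda^{\frac1{q(q-1)}}+N^{-\frac1{q(q-1)}}+N^{-\frac2{q(q-1)}}\lambda^{-\frac2{q^2(q-1)}}\Big).
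\end{equation}

\begin{lem}\label{lem:corput}
Let $D\geq1$ be an integer and let $\ell$ be large enough in terms of $D$.
\begin{enumerate}
\item[(a)] If $|t|\leq\sqrt\ell$, then $\rho_\ell(t)\leq C|t|^{-1/2}$ and $\rho_\ell(t)\leq(1+t^2)^{-c}$, with absolute constants.
\item[(b)] If $\sqrt\ell\leq|t|\leq\ell^{D+1/2}$, then $\rho_\ell(t)\leq\ell^{-1/(2(D+3)^2)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Cut $[\ell/2,2\ell]$ into blocks of length $\sqrt\ell$, the last one possibly shorter. The Poisson weights are unimodal, and their maxima over the blocks sum to $O(\ell^{-1/2})$. Partial summation gives $|S_\ell|\ll\ell^{-1/2}\max|\Sigma|+e^{-c\ell}$, the maximum being over subintervals of the blocks, with phase $\Psi$. On these intervals, $|\Psi^{(q)}|\asymp|t|\ell^{1-q}$ for $q\geq2$. The second derivative test yields
\begin{equation}\label{eq:second}
\rho_\ell(t)\ll(|t|/\ell)^{1/2}+|t|^{-1/2},
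\end{equation}
which proves the first bound in (a).

Next, let $d=\lfloor\sqrt{\ell/\max(1,|t|)}\rfloor$. For $\ell\leq m\leq\ell+\sqrt\ell$, the quantity $|\Psi(m)-2\Psi(m+d)+\Psi(m+2d)|$ is less than $1/2$ and has order $\min(1,|t|)$. So one of the three points has $\langle\Psi\rangle\gg\min(1,|t|)$. All these points have Poisson weight $\gg\ell^{-1/2}$. Summing over $m$ and using~\eqref{eq:cos}, we get $1-\rho_\ell(t)\gg\min(1,t^2)$. Together with the first bound, this proves the second one.

For (b), write $|t|=\ell^{a}$. If $a\leq10/11$, inequality~\eqref{eq:second} gives $\rho_\ell\ll\ell^{-1/22}$. Otherwise, put $y=q-1-a$. Inequality~\eqref{eq:HB} gives $\rho_\ell\ll\ell^{-\sigma+\epsilon}$, where
$$\sigma=\frac{\min(y,\,1/2,\,1-2y/q)}{q(q-1)}.$$
For $10/11<a\leq3/2$, the choice $q=3$ gives $\sigma\geq1/22$. For $a>3/2$, take $q=\lceil a+3/2\rceil$, so that $4\leq q\leq D+2$ and $1/2\leq y<3/2$. Then $\sigma$ is at least $1/48$ for $q=4$, $1/50$ for $q=5$, and $1/(2q(q-1))$ for $q\geq6$. In each case, the lower bound on the exponent is strictly larger than $1/(2(D+3)^2)$.
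\end{proof}

The last lemma holds at arbitrarily high frequencies. Its proof uses Hermite-Pad\'e approximations of logarithms, a classical tool in Diophantine approximation~\cite{Baker,RT}.

\begin{lem}\label{lem:pade}
For every $\eta>0$, there is an integer $K\geq1$ such that $\rho_\ell(t)\leq1-\ell^{-K}|t|^{-\eta}$ for all $\ell\geq K$ and $|t|\geq1$.
\end{lem}

\begin{proof}
Fix an integer $s\geq25$ with $64/(s-1)\leq\eta$. Put $N=\lceil\ell\rceil$, which is large in terms of $s$. By symmetry, assume $t\geq1$.

\emph{Small linear forms.} For $m\geq1$, let
$$R(u)=\frac{u^{m-1}}{\prod_{j=0}^s(u+N+j)^m},\qquad I_m=\int_0^\infty R(u)\,du.$$
Substituting $u=Ny$, and restricting to $1\leq y\leq2$ for the lower bound, we get
$$4^{-(s+1)m}N^{-sm}\leq I_m\leq N^{-sm}.$$
Write $R(u)=\sum_{j=0}^s\sum_{l=1}^mc_{jl}(u+N+j)^{-l}$. Since $\sum_jc_{j1}=0$,
$$I_m=-\sum_jc_{j1}\log(N+j)+\sum_j\sum_{l\geq2}\frac{c_{jl}(N+j)^{1-l}}{l-1}.$$
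The number $c_{jl}$ is the coefficient of $y^{m-l}$ in $(y-N-j)^{m-1}\prod_{i\neq j}(y+i-j)^{-m}$. In the first factor, the coefficients of degree at most $m-l$ are integers divisible by $(N+j)^{l-1}$. In the product over $i$, the coefficients of degree less than $m$ have denominators dividing $(s!)^{2m}$. They are at most $2^{(s+1)m}$ in absolute value, by Cauchy's estimate on $|y|=1/2$. Hence $(s!)^{2m}c_{jl}(N+j)^{1-l}$ is an integer of absolute value at most $(CN)^m$.

Let $\Pi=\prod_j(N+j)\leq N^{s+2}$, and let $L_m=\Pi\,(s!)^{2m}\operatorname{lcm}(1,\dots,m)\,I_m$. Recall Chebyshev's bound $\operatorname{lcm}(1,\dots,m)\leq C^m$. We obtain $L_m=a_*+\sum_ja_j(N+j)\log(N+j)$ with integer coefficients, and, for large $N$,
\begin{equation}\label{eq:forms}
|a_*|+\sum_j|a_j|\leq\Pi N^{2m},\qquad\Pi N^{-(s+1)m}\leq L_m\leq\Pi N^{-(s-1)m}.
\end{equation}

\emph{The phases cannot all be close to integers.} Put $\tau=t/(2\pi)$ and write $\Psi(N+j)=\tau(N+j)\log(N+j)+\alpha j+\beta$. Suppose that an integer $H\geq1$ satisfies $\langle\Psi(N+j)\rangle\leq H^{-4}$ for $0\leq j\leq s$. By Dirichlet's theorem, there is an integer $1\leq q\leq H^3$ with $\langle q\tau\rangle,\langle q\alpha\rangle,\langle q\beta\rangle\leq1/H$. Then $\langle q\tau(N+j)\log(N+j)\rangle\leq(s+2)/H$, and so
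$$\langle q\tau L_m\rangle\leq(s+2)\Pi N^{2m}/H.$$
Choose $m\geq1$ with $N^{(s-1)(m-1)}\leq2q\tau\Pi\leq N^{(s-1)m}$. By~\eqref{eq:forms},
$$\tfrac12N^{-2m-s+1}\leq q\tau L_m\leq\tfrac12.$$
Comparing the last two displays gives $H\leq N^{C}N^{4m}\leq N^{C'}(H^3t)^{4/(s-1)}$. Since $12/(s-1)\leq1/2$, this implies $H\leq N^{2C'}t^{8/(s-1)}$.

Now let $H$ be the smallest integer above this bound. Then $\langle\Psi(N+j)\rangle>H^{-4}$ for some $0\leq j\leq s$. As $\proba(Y=N+j)\gg\ell^{-1/2}$, inequality~\eqref{eq:cos} gives $1-|S_\ell|\gg\ell^{-1/2}H^{-8}$, uniformly in $\theta$. The lemma follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{pro:bartlett}}\label{app:lower}

We first show that the leading coefficients in~\eqref{eq:gamma} never vanish.

\begin{lem}\label{lem:positive}
We have $\gamma_1=1/12$, $\gamma_2\geq\frac76\gamma_1^2$, and $\gamma_j>0$ for all $j\geq1$.
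\end{lem}

\begin{proof}
In the proof of Lemma~\ref{lem:expansion}, the terms of top degree in $1/z$ are those with no factor from the Stirling series. Therefore $\sum_j\gamma_jx^j=\log\sum_jd_jx^j$ as formal series, where
$$\int_0^\infty(2\pi m)^{-1/2}e^{-h_\ell(m)}\,dm\sim\sum_{j\geq0}d_j\ell^{-j},\qquad d_0=1.$$
Since $P_1(w)=d_1(1+w)-1/12$ vanishes at 0, we have $\gamma_1=d_1=1/12$.

Substitute $m=\ell e^\zeta$ and $y^2=e^\zeta(\zeta-1)+1$, with $\zeta\sim\sqrt2\,y$ near 0. Then $h_\ell(m)=\ell y^2$. Writing $e^{\zeta/2}=\sum_j\beta_jy^j$, Laplace's method gives
$$d_j=\sqrt{8/\pi}\;\Gamma(j+3/2)\,\beta_{2j+1}.$$

We have $(\zeta-1)e^{\zeta-1}=(y^2-1)/e$, and the only finite singularities of the Lambert function are $0$ and $-1/e$~\cite{Corless}. So $\zeta(y)$ continues holomorphically to $\im y>0$. It is never real there, since a real $\zeta$ gives $y^2\geq0$. Moreover, $\im\zeta=\pi$ implies $\im y^2<0$, while $\im\zeta=2\pi$ implies $\im y^2>0$. By connectedness, $0<\im\zeta<\pi$ on the quadrant $\re y\geq0$, and $0<\im\zeta<2\pi$ on the quadrant $\re y\leq0$.

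Thus $e^{\zeta/2}$ maps the upper half-plane to itself, and it is real-analytic at 0. By the Nevanlinna representation~\cite[Chapter II]{Donoghue}, such a function has the form $\beta_0+\int y(1-sy)^{-1}\,\varpi(ds)$, with $\varpi$ a positive measure of compact support. Hence $\beta_{2j+1}=\int s^{2j}\varpi(ds)$. Since $d_1>0$, the sequence $(d_j)$ is positive. It is log-convex, with $d_2\geq\frac53d_1^2$. In particular, $\gamma_2=d_2-d_1^2/2\geq\frac76\gamma_1^2$.

For a positive log-convex sequence with $d_0=1$, Kaluza's theorem~\cite{Kaluza} states that $T(x)=1-1/\sum_jd_jx^j$ has non-negative coefficients. As $\sum_j\gamma_jx^j=\sum_{m\geq1}T(x)^m/m$, we get $\gamma_j\geq d_1^j/j>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $K_r$, Proposition~\ref{pro:low} applies, and both $M$ and $\sigma_j\geq n\mu$ are large. Equations~\eqref{eq:basic}, \eqref{eq:coeff}, \eqref{eq:ident} and~\eqref{eq:gamma} give, for $1\leq j\leq r+1$ and $2/\sigma_j\leq\alpha\leq\alpha_0$,
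\begin{equation}\label{eq:leading}
\Big|\frac{b_j}{\Lambda_j}-\gamma_j\Big|\ll\omega_j\alpha^{-j}(\alpha^3+k^{-2})+\frac1{n\mu}+\frac1M.
\end{equation}
Take $j=r+1$. Under (a), we have $\omega_j^j\leq1/K_r$, and we choose $\alpha=\alpha_0$. Under (b), we have $j\leq2$, and we first choose $\alpha$ small. In both cases, the right side is as small as we wish for large $K_r$. Lemma~\ref{lem:positive} then gives $b_{r+1}\asymp\Lambda_{r+1}$.

Let $t_1=\epsilon\min(k^{-1/2},\Lambda_{r+1}^{-1/(r+1)})$, where $\epsilon$ is a small constant. For $t_1\leq t\leq2t_1$, we have $Z(t)=b_{r+1}(\ii t)^{r+1}(1+O(\epsilon))=O(\epsilon)$. We also have $\varphi_re^Z=\exp(\ii t\E W+O(kt^2))$. By Proposition~\ref{pro:low},
\begin{equation}\label{eq:local}
e^{-\ii t\E W}\big(\varphi(t)-\varphi_r(t)\big)=b_{r+1}(\ii t)^{r+1}(1+O(\epsilon))+O(M^{-r-2}).
\end{equation}

The integrable function $\Delta(y)=\proba(W\leq y)-F_r(2y)$ has Fourier transform $\ii(\varphi-\varphi_r)/t$. Fix a smooth nonzero $\psi\geq0$ supported in $[1,2]$. The $L^1$ norm of the Fourier transform of $\psi(\cdot/t_1)$ does not depend on $t_1$. Integrating~\eqref{eq:local} against $\psi(t/t_1)\,dt/t$ therefore gives
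$$\sup|\Delta|\geq c\,\Lambda_{r+1}t_1^{r+1}-CM^{-r-2}=c\,\epsilon^{r+1}\min(1,\delta_r)-CM^{-r-2}.$$
Since $\delta_r\geq M^{-r-1}$ and $M$ is large, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:bartlett}]
If $\Lambda_1>ck$, then $\Lambda_2/k\geq c^2$ and the upper bound is trivial. Otherwise, apply Proposition~\ref{pro:low} with $r=1$. The transform of the rescaled gamma law is
$$\varphi_*(t)=\Big(1-\frac{\ii t\,\E W}\nu\Big)^{-\nu}=z^{-\nu}\Big(1-\frac{b_1w}\nu\Big)^{-\nu}=\varphi_1(t)\exp\Big(\frac{b_1^2w^2}{k-1}+O(\Lambda_3|w|^3)\Big),$$
where we used $|b_1|\ll\Lambda_1\leq ck$ and $\Lambda_1^3\leq k^2\Lambda_3$. So Proposition~\ref{pro:low} remains true with $\varphi_*$ in place of $\varphi_1$ and $b_*=b_2-b_1^2/(k-1)$ in place of $b_2$. As $\Lambda_1^2\leq k\Lambda_2$, we have $|b_*|\ll\Lambda_2$. The proof of Theorem~\ref{thm:main} then gives the upper bound.

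When $k$ and $n\mu$ are large,~\eqref{eq:leading} shows that $b_1/\Lambda_1$ and $b_2/\Lambda_2$ are arbitrarily close to $\gamma_1$ and $\gamma_2$. Since $\gamma_2\geq\frac76\gamma_1^2$ and $\Lambda_1^2\leq k\Lambda_2$, we get $b_*\gg\Lambda_2$. The proof of Theorem~\ref{thm:lower} then gives the lower bound.
\end{proof}

\end{document}
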